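# A PRODUCT LAW FOR DETERMINING THE NUMBER OF FACTORS IN A LARGE DYNAMIC FACTOR MODEL WITH MANY LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ observations of the $N$ dimensional model $R_t=\sum_{j=0}^q\Lambda_jF_{t-j}+e_t$, in which the number of factors $k$ is fixed and the known bound $q$ on the lag grows. We determine how weak the factors may be if $k$ is to be estimated consistently. Let $\mu_1\ge\dots\ge\mu_k$ be the orders of magnitude of the dynamic eigenvalues of the common component, and put $Q=q+1$, $b=\sqrt{NQ/T}$ and $\mathcal P=\prod_j\min(1,\mu_j/b)$. For white noise of known variance, the minimax boundary is $Q\mathcal P^2\asymp1$. If the noise is an unknown moving average of order $q$, uncorrelated between two halves of the panel that both load on the factors, the boundary is $Q\mathcal P^4\asymp1$ up to a power of $\log(NT)$. Thus $k$ can be found even when every factor is far below $b$, the scale at which a smoothed periodogram has outlying eigenvalues. The upper bounds need four moments, $Q=o(T)$ and $\mu_1=O(\sqrt N(T/Q)^2)$. The lower bounds are for complex Gaussian data with $N$ and $T/Q$, and in the second case $Q$, of larger order than $\log(NT)$.

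*Keywords and phrases:* Dynamic factor model, Minimax boundary, Order determination, Random matrix theory, Schur polynomial, Weak factors.

## 1. Introduction

Random matrix theory enters the analysis of large panels mainly through one rule: find the spectrum that noise alone would produce, and count the eigenvalues outside it. For a sample covariance matrix of $n$ observations in dimension $N$, this rule sees a population spike only above the threshold $\sqrt{N/n}$ (Baik, Ben Arous and Péché, 2005). For independent Gaussian observations, finitely many spikes below the threshold cannot be detected consistently by any method (Onatski, Moreira and Hallin, 2014).

For time series the rule has been applied to lagged covariance matrices. Jin et al. (2014) found the limiting spectral distribution of the symmetrized auto-cross covariance matrix, and Wang et al. (2015) found the limits of its extreme eigenvalues. Bai et al. (2015) used these results to estimate the orders of a dynamic factor model with a fixed lag. Li, Wang and Yao (2017) counted outlying singular values of a lagged covariance matrix.

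In the frequency domain, the number of dynamic factors is the rank of the spectral density of the common component (Forni et al., 2000). The procedures of Hallin and Liška (2007) and Onatski (2009) allow more general noise than we do, and rely on eigenvalues that separate from those of the noise. Rosuel et al. (2021) established a phase transition for the largest eigenvalue of the sample coherence matrix and obtained a consistent test above it. For time-varying covariance matrices of fixed dimension, Reiß and Winkelmann (2023) found optimal detection rates for the rank.

### 1.1. Motivation and Main Results

The purpose of Jin et al. (2014) was order determination in the model

$$R_t=\sum_{j=0}^q\Lambda_jF_{t-j}+e_t,\qquad t=1,\dots,T,\tag{1.1}$$

where the $\Lambda_j$ are nonrandom $N\times k$ matrices. They kept $q$ fixed and pointed to the case of many lags as one of further interest. We show that in this case $k$ can be determined at much lower strengths than the counting rule suggests, and we locate the boundary.

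Integrals over frequencies are taken with respect to the uniform probability measure on the circle. Write $\Lambda(\omega)=\sum_j\Lambda_je^{-ij\omega}$ and $f=\Lambda\Lambda^*$. The eigenvalues $\lambda_1(\omega)\ge\lambda_2(\omega)\ge\cdots$ of $f(\omega)$ are the *dynamic eigenvalues*. The noise is $e_t=\sum_{j=0}^q\Psi_j\varepsilon_{t-j}$, where the $\Psi_j$ are $N\times N$. Let $D_1$ and $D_2$ be the projections onto the first $\lfloor N/2\rfloor$ and the remaining coordinates. We consider two models, indexed by $\gamma=1,2$.

- **Model 1.** The noise is $e_t=\varepsilon_t$. Put $\Xi=f$.
- **Model 2.** The $\Psi_j$ are unknown and commute with $D_1$, and $\sup_\omega\|\Psi(\omega)\|\le1$. Put $\Xi=D_1fD_2$.

Model 2 includes independent idiosyncratic series with unknown variances and unknown serial correlation up to lag $q$. It also allows cross-correlation within each half.

Let $\sigma_1(\omega)\ge\sigma_2(\omega)\ge\cdots$ be the singular values of $\Xi(\omega)$, so that $\sigma_j\le\lambda_j$. Fix $\kappa\in(0,1)$. Given $\mu_1\ge\dots\ge\mu_k>0$, let $\mathcal F_k$ be the class of models with $k$ factors such that

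$$\sup_\omega\lambda_j(\omega)\le\mu_j\quad(j\le k),\qquad\int\prod_{j\le k}\sigma_j(\omega)\,d\omega\ge\kappa\prod_{j\le k}\mu_j.\tag{1.2}$$

Define $\mathcal F_{k-1}$ in the same way from $\mu_1,\dots,\mu_{k-1}$. The quantities $N$, $q$ and $\mu_j$ may depend on $T$. Put

$$Q=q+1,\qquad b=\sqrt{\frac{NQ}{T}},\qquad\mathcal P=\prod_{j=1}^k\min\Big(1,\frac{\mu_j}{b}\Big).$$

Since $f$ can change over a distance $1/Q$, about $T/Q$ Fourier frequencies are available for estimating one value of it. Thus $b$ is the threshold $\sqrt{N/n}$ with $n=T/Q$.

Section 2 defines an estimator $\hat k$. It uses only the data, $\gamma$, the bound $q$ and a number of batches $J$.

**THEOREM 1.1.** *Assume:*

*(a) $k\ge1$ is fixed.*

*(b) The components of the $F_t$ are iid, those of the $\varepsilon_t$ are iid, and the two arrays are independent. Both laws are fixed, real or complex, with mean 0, variance 1 and finite fourth moment.*

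*(c) $\mu_1\le M\sqrt N(T/Q)^2$ for a constant $M$.*

*(d) $16k^2JQ\le T$.*

*Then, in Model $\gamma$,*

$$\sup_{\mathcal F_k}\mathrm P(\hat k\ne k)\le Ce^{-cJ}+\frac{CJ^{10k+1}}{Q\,\mathcal P^{2\gamma}},$$

*where $C,c>0$ depend only on $k$, $\kappa$, $M$ and the two laws. In particular, $\hat k$ is uniformly consistent if $Q\mathcal P^{2\gamma}\to\infty$, $Q=o(T)$ and $J\to\infty$ slowly enough.*

**THEOREM 1.2.** *Assume:*

*(a) $k\ge1$ is fixed and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $k$.*

*(b) The components of the $F_t$ and $\varepsilon_t$ are independent standard complex Gaussian variables.*

*(c) $\min(N,T/Q)/\log(NT)\to\infty$.*

*(d) In Model 1, $Q\mathcal P^2\to0$. In Model 2, $Q/\log(NT)\to\infty$ and $Q\mathcal P^4\log^{2k-1}(NT)\to0$.*

*Then every estimator $\tilde k$ satisfies*

$$\sup_{\mathcal F_k}\mathrm P(\tilde k\ne k)+\sup_{\mathcal F_{k-1}}\mathrm P(\tilde k\ne k-1)\ge1-o(1).$$

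The first two remarks are made under the side conditions of both theorems.

**Remark 1.1.** If all factors have strength $\mu$, the boundary is $\mu\asymp bQ^{-1/(2k)}$ in Model 1. In Model 2 it is $\mu\asymp bQ^{-1/(4k)}$, up to logarithms. For example, let $N\asymp T$ and let the $kQ$ loading vectors be orthogonal with equal lengths. The covariance matrix of $R_t$ then has $kQ$ spikes of size $\mu/Q$. In Model 1, $k$ is recovered once these spikes are of larger order than $Q^{-1/2-1/(2k)}$, which tends to zero.

**Remark 1.2.** Weak factors mask one another, and strong factors do not mask weak ones. In Model 1, if $\mu_{k-1}\ge b$, the boundary for the last factor is $\sqrt{N/T}$, whatever the size of $q$. Each earlier factor with $\mu_j<b$ multiplies this boundary by $b/\mu_j$. When $N\asymp T$ and $Q=O(T^{3/4})$, condition (c) of Theorem 1.1 admits pervasive factors, with $\mu_1\asymp N$.

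**Remark 1.3.** We do not estimate the lag. Any upper bound may serve as $q$, and the boundary depends on the bound used. We do not know whether the logarithm in Model 2 is needed.

Several ingredients are classical. Testing a rank through minors goes back to Spearman's tetrads, and Jacod and Podolskij (2013) used integrated determinants. The pairing of unbiased polynomial estimators with priors that match moments follows Lepski, Nemirovski and Spokoiny (1999). Kong and Valiant (2017) estimated spectral moments without bias in high dimension. Flat-top windows were studied by Politis and Romano (1995). The subsets of given parity in Section 4.3 are the standard example of limited independence, and Lemma B.2 is a usual consequence of hypercontractivity.

Two further devices give the product law. The statistic of Section 2 cancels strong factors at frequency resolution $1/T$ and pools weak ones at resolution $1/Q$. The interpolation of Section 4.2 compares two mixtures that may both be far from pure noise.

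Section 2 constructs the estimator, and Sections 3 and 4 prove the two theorems. Appendix A checks that the priors lie in the stated classes. Appendix B contains the technical lemmas.

## 2. Splitting, Tapering and Antisymmetrization

Fix a trial order $p\ge1$ and put $L=\lfloor T/(2p^2J)\rfloor$. Cut the sample into $J$ batches, each made of $2p^2$ segments of length $L$. Suppose that $L\ge8Q$.

Fix smooth functions $a_1,a_2:\mathbb R\to[0,1]$. The first vanishes outside $(1/8,7/8)$ and equals 1 on $[1/4,3/4]$. The second is positive on $(3/8,5/8)$ and zero elsewhere. Numbering the times in a segment from 1 to $L$, define

$$d_l(\omega)=\frac{\sum_ta_l(t/L)R_te^{-it\omega}}{\big(\sum_ta_2(t/L)\big)^{1/2}},\qquad S(\omega)=d_1(\omega)d_2(\omega)^*.$$

We have $a_1((t+h)/L)=1$ whenever $a_2(t/L)>0$ and $|h|\le q$. Hence $\mathrm ES=\Sigma:=f+\Psi\Psi^*$ exactly. Moreover, $S$ involves only innovations dated within its segment, so different segments give independent matrices.

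Let $0\le r<p$ and $w=p-r$. From a batch take $\gamma w$ disjoint *groups* of $r+1$ segments. Groups $1,\dots,w$ form the first *side*. In Model 2 the other $w$ groups form the second side. For segment $i$, put $\hat\Xi_i=S_i-I$ in Model 1. In Model 2, put $\hat\Xi_i=D_1S_iD_2$ on the first side and $\hat\Xi_i=D_2S_iD_1$ on the second. Then $\mathrm E\hat\Xi_i$ equals $\Xi$ on the first side and $\Xi^*$ on the second.

Let $K$ be the de la Vallée Poussin kernel with Fourier coefficients $\min\{1,(2-|h|/(pQ))_+\}$. It reproduces trigonometric polynomials of degree at most $pq$, and $\|K\|_1\le3$, $\|K\|_2^2\le4pQ$. With $\Pi$ the antisymmetrizer on $(\mathbb C^N)^{\otimes(r+1)}$, define

$$G_s=K*\Big[\Pi\Big(\bigotimes_{i\in\text{group }s}\hat\Xi_i\Big)\Pi\Big].$$

Let $\beta=(w^r,1^w)$ be the partition with $r$ parts equal to $w$ followed by $w$ parts equal to 1. It has $p$ rows. Let $P_\beta$ be the projection of $(\mathbb C^N)^{\otimes w(r+1)}$ onto its component of type $\beta$ under permutation of the tensor factors. It is a linear combination of permutation operators whose coefficients do not depend on $N$. Define

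$$V_{p,r}=\begin{cases}\Re\int\mathrm{tr}\,[P_\beta(G_1\otimes\cdots\otimes G_w)]\,d\omega,&\gamma=1,\\[2pt]\Re\int\mathrm{tr}\,[P_\beta(G_1\otimes\cdots\otimes G_w)P_\beta(G_{w+1}\otimes\cdots\otimes G_{2w})]\,d\omega,&\gamma=2.\end{cases}\tag{2.1}$$

By independence, the reproducing property of $K$ and Lemma B.1(i),

$$\mathrm EV_{p,r}=c_\beta\int s_\beta(\sigma_1^\gamma,\dots,\sigma_k^\gamma)\,d\omega,\tag{2.2}$$

where $s_\beta$ is the Schur polynomial and $c_\beta\ge1$. In particular, $\mathrm EV_{p,r}=0$ for $p>k$.

The order $p$ is *accepted* if $L\ge8Q$ and, for some $r<p$, the statistic $V_{p,r}$ is positive in all $J$ batches. We let $\hat k+1$ be the first order that is not accepted.

## 3. Derivation of the Upper Bound

### 3.1. Notation

Put $\xi_t=(F_t',\varepsilon_t')'$ and $\mathcal A_j=(\Lambda_j,\Psi_j)$, so that $R_t=\sum_j\mathcal A_j\xi_{t-j}$. The *size* of a random or deterministic vector $x$ is $\langle x\rangle=\|\mathrm Exx^*\|_F^{1/2}$. Multiplication by $D_1$ or $D_2$ does not increase it. For independent $x$ and $y$,

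$$\mathrm E|y^*x|^2=\mathrm{tr}(\mathrm Exx^*\,\mathrm Eyy^*)\le\langle x\rangle^2\langle y\rangle^2.\tag{3.1}$$

For a given $p\le k$, we use the value of $r$ determined by

$$B_0=\sqrt N+\mu_1(Q/L)^2,\qquad r=\#\{j<p:\mu_j>B_0\}.$$

Put $B=\max(B_0,\mu_{r+1})$ and $m_r=\mu_1\cdots\mu_r$. Then $\mu_j\ge B$ for $j\le r$. Also, $B=B_0$ unless $r=p-1$ and $B=\mu_p$.

### 3.2. Derivation

*Step 1: overestimation.* For $p=k+1$ and each $r\le k$, the statistic $V_{p,r}$ has mean zero. It is affine in each $S_i$, and $S_i$ is a sesquilinear form in the innovations of segment $i$. Lemma B.2 therefore gives $\mathrm P(V_{p,r}>0)\le1-c$. The batches are independent, so

$$\mathrm P(\hat k>k)\le(k+1)(1-c)^J.\tag{3.2}$$

*Step 2: the mean.* From now on $p\le k$. By (d), $L\ge8Q$ and $L\ge T/(4p^2J)$. A Schur polynomial has nonnegative coefficients and contains the monomial $x^\beta$. Since $\sigma_j\le\mu_j$ and $\beta_j\le w$, equations (2.2) and (1.2) and Jensen's inequality give

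$$\mathrm EV_{p,r}\ge(m_r^w\mu_{r+1}\cdots\mu_p)^\gamma\int\prod_{j\le k}\Big(\frac{\sigma_j}{\mu_j}\Big)^{\gamma w}\ge\kappa^{\gamma w}(m_r^w\mu_{r+1}\cdots\mu_p)^\gamma.\tag{3.3}$$

*Step 3: decomposition of the variance.* For a nonempty set $A$ of segments, let $V_A$ be the integral in (2.1) with $\hat\Xi_i$ replaced by $\hat\Xi_i-\mathrm E\hat\Xi_i$ for $i\in A$ and by $\mathrm E\hat\Xi_i$ for $i\notin A$. These terms are orthogonal, so $\mathrm{Var}\,V_{p,r}\le\sum_A\mathrm E|V_A|^2$.

Call a group *active* if it meets $A$. Let $s(i)$ be the group of segment $i$. Convolution with $K$ has no effect on an inactive group. Hence

$$V_A=\int\mathcal T_{\boldsymbol\omega}\big((S_i-\Sigma)(\omega_{s(i)}),\,i\in A\big)\prod_{s\text{ active}}K(\omega-\omega_s)\,d\boldsymbol\omega.$$

Here $\boldsymbol\omega=(\omega,(\omega_s))$, and $\mathcal T_{\boldsymbol\omega}$ is the multilinear form given by the trace in (2.1). Inactive groups are evaluated at $\omega$, and the active group $s$ is evaluated at $\omega_s$.

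Write $d_l(\omega)=\sum_u\mathcal D_{l,u}(\omega)\xi_u$. Then

$$\sum_ue^{iu\nu}\mathcal D_{l,u}(\omega)=\hat a_l(\omega-\nu)\mathcal A(\nu),\qquad\hat a_l(x)=\frac{\sum_ta_l(t/L)e^{-itx}}{(\sum_ta_2(t/L))^{1/2}}.$$

Three summations by parts give $|\hat a_l(x)|\le C\sqrt L(1+L|x|)^{-3}$, where $|x|$ is the distance to 0 on the circle.

Independent standardized scalars $\zeta_x$ with bounded fourth moments satisfy

$$\mathrm E\Big|\sum c_{xy}(\zeta_x\bar\zeta_y-\delta_{xy})\Big|^2\le C\sum|c_{xy}|^2.$$

Apply this to each segment of $A$ in turn. Then use Parseval's identity in the time indices and Minkowski's inequality in $\boldsymbol\omega$. We obtain

$$\mathrm E|V_A|^2\le C\int\Big[\int\big\|\mathcal T_{\boldsymbol\omega}(x_iy_i^*,i\in A)\big\|_{L^2}\prod_s|K(\omega-\omega_s)|\prod_{i\in A}|\hat a_1(\omega_{s(i)}-\nu_i)\hat a_2(\omega_{s(i)}-\nu_i')|\,d\boldsymbol\omega\Big]^2d\boldsymbol\nu\,d\boldsymbol\nu'.\tag{3.4}$$

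Here $x_i=\mathcal A(\nu_i)z_i$ and $y_i=\mathcal A(\nu_i')z_i'$, with independent standard complex Gaussian vectors $z_i,z_i'$. These vectors only express the sum of squares over the coordinates of the innovations.

*Step 4: the integrand.* For each side, let $d$ denote its number of inactive groups. We claim that

$$\|\mathcal T_{\boldsymbol\omega}(x_iy_i^*,i\in A)\|_{L^2}\le CH_A\prod_{i\in A}(1+L|\omega_{s(i)}-\nu_i|)(1+L|\omega_{s(i)}-\nu_i'|),\tag{3.5}$$

where

$$H_A=\prod_{\text{sides}}m_r^w\,B^{w-d}\,\mu_{r+1}\cdots\mu_{r+d}.$$

For each group take a singular value decomposition $\Lambda=\sum_{l\le k}\sqrt{\lambda_l}\,u_lv_l^*$ at the frequency of that group. In every segment outside $A$, expand $f=\sum_l(\sqrt{\lambda_l}u_l)(\sqrt{\lambda_l}u_l)^*$. For $i\in A$, let $z_i^F$ consist of the first $k$ coordinates of $z_i$, and write

$$x_i=\sum_{l\le r}\sqrt{\lambda_l}\,(v_l^*z_i^F)\,u_l+\tilde x_i.$$

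Bernstein's inequality gives $\|\Lambda(\nu)-\Lambda(\omega)\|\le q|\nu-\omega|\sqrt{\mu_1}$. As $\Lambda$ has $k$ columns,

$$\langle\tilde x_i\rangle^2\le C\big(\sqrt N+\mu_{r+1}+\mu_1q^2|\omega_{s(i)}-\nu_i|^2\big)\le CB(1+L|\omega_{s(i)}-\nu_i|)^2.$$

Expand $y_i$ in the same way.

This leaves boundedly many terms. In each of them every segment contributes a rank one matrix, with a left and a right vector, and all these vectors are independent. After $P_\beta$ and $\Pi$ are expanded into permutations, the term becomes a bounded combination of products of inner products in which each vector occurs once. By (3.1), its $L^2$ norm is at most $C$ times the product of all the sizes. It remains to bound this product for the terms that do not vanish.

In an active group, $\Pi$ annihilates the term if two left vectors are multiples of the same $u_l$. So each size $\sqrt{\mu_l}$, $l\le r$, occurs at most once among the $r+1$ left vectors, and likewise among the right vectors. Since $\mu_l\ge B$ for $l\le r$, the group contributes at most $Cm_rB$ times its factors $1+L|\cdot|$.

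By Lemma B.1(ii), the $d$ inactive groups of a side contribute at most $m_r^d\mu_{r+1}\cdots\mu_{r+d}$. This proves (3.5).

*Step 5: integration.* Put $\psi(x)=\sqrt L(1+L|x|)^{-2}$ and $\rho=\psi*\psi$. Then $\|\rho\|_\infty\le C$ and $\|\rho\|_1\le C/L$. Insert (3.5) into (3.4), expand the square, and integrate over $\boldsymbol\nu$ and $\boldsymbol\nu'$. If the active group $s$ contains $n_s\ge1$ segments of $A$, the result is

$$\mathrm E|V_A|^2\le CH_A^2\int\prod_{s\text{ active}}\big(|K|*|K|*\rho^{2n_s}\big)(x)\,dx.$$

Each factor has supremum at most $CQ/L$ and integral at most $C/L$. With $j\ge1$ active groups, the integral is therefore at most $CQ^{-1}(Q/L)^j$. Together with (3.3), this gives

$$\frac{\mathrm E|V_A|^2}{(\mathrm EV_{p,r})^2}\le\frac CQ\prod_{\text{sides}}\ \prod_{l=r+d+1}^p\frac{B^2Q}{L\mu_l^2}.$$

If $B=B_0$, condition (c) gives $B^2Q/L\le CJ^5b^2$, so each side contributes at most $CJ^{5k}\mathcal P^{-2}$. Otherwise $r=p-1$ and $B=\mu_p$, and each side contributes at most 1. Hence

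$$\mathrm{Var}\,V_{p,r}\le\frac{CJ^{10k}}{Q\mathcal P^{2\gamma}}(\mathrm EV_{p,r})^2.$$

Apply Chebyshev's inequality in each of the $J$ batches and for each $p\le k$. Together with (3.2), this proves Theorem 1.1. ∎

## 4. Derivation of the Lower Bounds

### 4.1. Notation

We construct a *null prior* on models with $k-1$ factors and an *alternative prior* on models with $k$ factors. Appendix A shows that they give mass $1-o(1)$ to $\mathcal F_{k-1}$ and $\mathcal F_k$. It then suffices to show that the two laws of the data are at total variation distance $o(1)$.

Two reductions are used. First, if $T_1\ge T+q$, we may read time modulo $T_1$ and observe a full period, since the first $T$ observations keep their law. Second, some number $r$ of strong factors will form an independent additive term with the same law under both priors. Removing this term cannot decrease the distance. We write $w=k-r$.

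### 4.2. Derivation for Model 1

Take $T_1=2T$ and $r=\#\{j:\mu_j>b\}$. By (d), $w\ge1$. A *Gaussian factor of strength $\alpha$* is a term $\sqrt\alpha\sum_{j=0}^qz_jF_{t-j}$, where $F$ is a scalar factor sequence and the loadings $z_j$ are independent $\mathcal{CN}(0,I_N/(NQ))$. Both priors consist of independent Gaussian factors. The first $r$ have strengths $\mu_j/2$.

Let $M_0$ be a large constant depending on $k$. Put $\theta_a=M_0^{-a}\mu_{r+a}$ for $a\le w$, and $s_1=\theta_1\cdots\theta_w$. By Lemma B.3, for $0<s\le s_1$,

$$U_s(x):=\prod_{a<w}(1+\theta_ax)+sx^w=\prod_{a\le w}(1+\alpha_a(s)x),$$

with $0<\alpha_a\le2\theta_a$ and $\alpha_{a+1}\le\alpha_a/2$. The remaining strengths are $\theta_1,\dots,\theta_{w-1}$ under the null prior and $\alpha_1(s_1),\dots,\alpha_w(s_1)$ under the alternative. We interpolate in $s$.

Define the Fourier transform of a measure on $N\times T_1$ matrices $X$ by integrating $\exp(2i\Re\,\mathrm{tr}\,Y^*X)$. For such a transform $\varphi$, let $\|\varphi\|_{\mathcal M}$ be the total variation norm of the measure. This norm is submultiplicative. Define the nonnegative definite matrix $H=H(Y)$ by

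$$H_{uv}=\frac1{NQ}\sum_{i=1}^N\sum_{j=0}^qY_{i,u+j}\bar Y_{i,v+j},\qquad u,v\in\mathbb Z_{T_1}.$$

Given the vector $F=(F_u)$, a Gaussian factor has transform $\exp(-\alpha F^*HF)$. Averaging over $F$ gives $\det(I+\alpha H)^{-1}$. The data at parameter $s$ therefore have transform

$$\varphi_s=\frac{e^{-\|Y\|_F^2}}{\det U_s(H)},\qquad\partial_s\varphi_s=-\varphi_s\,\mathrm{tr}\,[H^wU_s(H)^{-1}].\tag{4.1}$$

For a polynomial $\mathcal R=\sum c_{\mathbf{mn}}Y^{\mathbf m}\bar Y^{\mathbf n}$, put $[\mathcal R]^2=\sum\mathbf m!\,\mathbf n!\,|c_{\mathbf{mn}}|^2$. Up to a power of $i$, the function $Y^{\mathbf m}\bar Y^{\mathbf n}e^{-\|Y\|_F^2}$ is the transform of a complex Hermite polynomial times the standard Gaussian measure. These polynomials are orthogonal, with squared norms $\mathbf m!\,\mathbf n!$. Thus $\|\mathcal Re^{-\|Y\|_F^2}\|_{\mathcal M}\le[\mathcal R]$, and so

$$\|\varphi_s\,\mathrm{tr}H^\ell\|_{\mathcal M}\le[\mathrm{tr}H^\ell].\tag{4.2}$$

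Next, let $X$ be the sum of the $w$ Gaussian factors, and let $F$ be the factor sequence of the one with strength $\alpha_a$. Gaussian integration gives

$$\varphi_s\,\mathrm{tr}\,[H^\ell(I+\alpha_aH)^{-1}]=\sum_{u,v}e^{-\|Y\|_F^2}(H^\ell)_{uv}\,\mathrm E\big[\bar F_uF_ve^{2i\Re\,\mathrm{tr}\,Y^*X}\big].$$

The last expectation has $\mathcal M$-norm at most 1. All coefficients of $H$ are nonnegative, and $NQ\,\mathrm{tr}H^{\ell+1}$ dominates $(H^\ell)_{uv}Y_{1v}\bar Y_{1u}$ coefficient by coefficient. Multiplying by $Y_{1v}\bar Y_{1u}$ does not decrease $[\cdot]$. Hence

$$\|\varphi_s\,\mathrm{tr}\,[H^\ell(I+\alpha_aH)^{-1}]\|_{\mathcal M}\le4T^2NQ\,[\mathrm{tr}H^{\ell+1}].\tag{4.3}$$

By partial fractions, $1/U_s(x)=\sum_ac_a/(1+\alpha_ax)$, where $|c_a|=\prod_{a'\ne a}|1-\alpha_{a'}/\alpha_a|^{-1}\le2^w$. With $\ell_0=\lceil\log(NT)\rceil$, use the identity

$$\frac1{1+\alpha x}=\sum_{\ell<\ell_0}(-\alpha x)^\ell+\frac{(-\alpha x)^{\ell_0}}{1+\alpha x}.$$

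By (c) and Lemma B.4, $[\mathrm{tr}H^\ell]\le\sqrt Q(6/b)^\ell$ for all $1\le\ell\le w+\ell_0+1$. Also $\alpha_a\le2b/M_0$. Equations (4.1)–(4.3) now give

$$\|\partial_s\varphi_s\|_{\mathcal M}\le C\sqrt Q\,b^{-w}\Big\{\sum_{\ell\ge0}\Big(\frac{12}{M_0}\Big)^\ell+\frac{T^2NQ}{b}\Big(\frac{12}{M_0}\Big)^{\ell_0}\Big\}.$$

Since $T^2NQ/b\le(NT)^4$, the expression in braces is bounded when $M_0\ge12e^4$. Integration over $s$ yields

$$\|\varphi_{s_1}-\varphi_0\|_{\mathcal M}\le C\sqrt Q\,s_1b^{-w}\le C\sqrt Q\,\mathcal P\to0.$$

This proves Theorem 1.2 for Model 1. ∎

### 4.3. Derivation for Model 2

Put

$$m=\Big\lfloor\frac{Q}{200\log(NT)}\Big\rfloor,\qquad n=\lceil2T/m\rceil,\qquad T_1=mn,\qquad\tilde b=\sqrt{N/n},$$

and let $r=\#\{j:\mu_j>\tilde b\}$. Since $\tilde b^2\ge cb^2/\log(NT)$, condition (d) gives

$$m\to\infty,\qquad m\prod_{j>r}(\mu_j/\tilde b)^4\to0.\tag{4.4}$$

In particular, $w\ge1$. Divide the circle into $m$ equal half-open bands with centers $2\pi h/m$. Each contains $n$ Fourier frequencies. Let $\phi_h(\omega)=\phi(\omega-2\pi h/m)$, with $\phi$ and $\delta=(NT)^{-10}$ as in Lemma B.5.

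*The priors.* Put $\alpha_j=\mu_j/(4k)$. Let $u_j$ ($j\le r$) and $u_{jh}$ ($j>r$, $h\le m$) be independent unit vectors whose entries are $N^{-1/2}$ times independent uniform phases. Independently for each band, choose a set $\mathcal S_h\subset\{r+1,\dots,k\}$. Under the alternative it is uniform among the sets whose cardinality has the parity of $w$. Under the null it is uniform among the other sets, so that $|\mathcal S_h|\le w-1$.

Let $W_h$ have columns $\sqrt{\alpha_j}u_{jh}$, $j\in\mathcal S_h$, in increasing order of $j$. Add zero columns until there are $w$ columns under the alternative and $w-1$ under the null. Set

$$\Lambda(\omega)=\Big(\sqrt{\alpha_1}u_1,\dots,\sqrt{\alpha_r}u_r,\ e^{-i\lfloor q/2\rfloor\omega}\sum_h\phi_h(\omega)W_h\Big).$$

This is a filter with lags between 0 and $q$.

For $v\sim\mathcal{CN}(0,I_n)$, let $\vartheta=\mathrm E(\|v\|^2\mid\|v\|^2\le2n)/n\le1$. The noise series are conditionally independent, with common spectral density

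$$g(\omega)=1-\frac\vartheta N\sum_h\phi_h(\omega)^2\sum_{j\in\mathcal S_h}\alpha_j.$$

We have $1/2\le g\le1$, and $g$ has degree at most $q$. By the Fejér–Riesz theorem, this noise belongs to Model 2.

*Reduction to one band.* Remove the strong factors. Given the parameters, the discrete Fourier coefficients of the data are independent Gaussian vectors. At a frequency $\omega$ in band $h$, their covariance is within $Cm\delta\sqrt N$ in Frobenius norm of

$$I+\phi_h(\omega)^2\Delta_h,\qquad\Delta_h=\sum_{j\in\mathcal S_h}\alpha_j(u_{jh}u_{jh}^*-\vartheta I/N).$$

Both covariances are at least $I/2$. Replacing one by the other at all frequencies costs Kullback–Leibler divergence $O(T_1m^2\delta^2N)=o(1)$.

A vector with the new covariance can be produced as $\phi_hx+(1-\phi_h^2)^{1/2}z$, where $x\sim\mathcal{CN}(0,I+\Delta_h)$ and $z$ is independent and standard. It is therefore enough to compare $m$ independent copies of an $N\times n$ matrix $X$ whose columns are conditionally iid $\mathcal{CN}(0,I+\Delta)$. Dropping the band index, we may write $X=w^{-1/2}\sum_{j>r}X_j$, where

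$$X_j=\begin{cases}\sqrt{w\alpha_j}\,u_jv_j^*+(1-\vartheta w\alpha_j/N)^{1/2}Z_j,&j\in\mathcal S,\\Z_j,&j\notin\mathcal S,\end{cases}$$

and the $v_j$ and $Z_j$ are independent and standard Gaussian. Finally, condition every $v_j$ on $\|v_j\|^2\le2n$. Over all bands, this changes each law by at most $mke^{-cn}=o(1)$.

*Comparison in one band.* Let $\mathcal L_j$ be the density of $X_j$, when $j\in\mathcal S$, relative to the standard Gaussian law. By Lemma B.6, $\|\mathcal L_j-1\|_2\le C(\mu_j/\tilde b)^2$. By the choice of parities, the difference between the two densities of $X$ is

$$2^{1-w}\,\mathrm E_0\Big[\prod_{j>r}(\mathcal L_j(X_j)-1)\,\Big|\,X\Big],$$

where the $X_j$ are independent and standard under $\mathrm E_0$. Its $L^2$ norm is at most $\prod_{j>r}\|\mathcal L_j-1\|_2$.

One of the priors gives mass $2^{1-w}$ to $\mathcal S=\emptyset$, so its density is at least $2^{1-w}$. The $\chi^2$ divergence of the other law from this one is thus at most $C\prod_{j>r}(\mu_j/\tilde b)^4$. For $m$ independent bands, the divergence is at most

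$$\Big(1+C\prod_{j>r}(\mu_j/\tilde b)^4\Big)^m-1,$$

which tends to zero by (4.4). This proves Theorem 1.2 for Model 2. ∎

## APPENDIX A: JUSTIFICATION OF THE PRIORS

We verify (1.2) under the alternative priors. For the null priors, replace $k$ by $k-1$.

*Model 1.* List all the strengths as $\alpha_1,\dots,\alpha_k$. By construction, $\alpha_j\le\mu_j/2$ and $\prod\alpha_j\ge c\prod\mu_j$. Write $\Lambda(\omega)=Z(\omega)\,\mathrm{diag}(\sqrt{\alpha_j})$. At each frequency, $Z(\omega)$ has iid $\mathcal{CN}(0,1/N)$ entries, so

$$\mathrm P(\|Z^*Z-I\|>1/4)\le Ce^{-cN}.$$

The matrix $Z^*Z-I$ is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality, its supremum is at most twice its maximum over $7Q$ equally spaced points. Hence $\sup_\omega\|Z^*Z-I\|\le1/2$ with probability $1-o(1)$. On this event, at every frequency,

$$\lambda_j\le\tfrac32\max_{i\ge j}\alpha_i\le\mu_j,\qquad\prod_j\lambda_j\ge2^{-k}\prod_j\alpha_j.$$

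*Model 2.* We have $\sum_h\phi_h\le2$, and column $a$ of $W_h$ has norm at most $\sqrt{\alpha_{r+a}}$. So column $j$ of $\Lambda(\omega)$ has norm at most $2\sqrt{\alpha_j}$, and $\lambda_j\le4\sum_{i\ge j}\alpha_i\le\mu_j$.

By Hoeffding's inequality, the following two events have probability $1-o(1)$.

- At least $2^{-w}m$ bands have $\mathcal S_h=\{r+1,\dots,k\}$.
- For every $h$, the restrictions of $u_1,\dots,u_r,u_{r+1,h},\dots,u_{kh}$ to either half of the panel have Gram matrix at least $I/3$.

On the central quarter of a band of the first kind, $\phi_h\ge1/2$, and the other bands change column $j$ by at most $m\delta\sqrt{\alpha_j}$. Thus $\det(\Lambda^*D_l\Lambda)\ge c\prod\alpha_j$ there, for $l=1,2$. The identity

$$\prod_{j\le k}\sigma_j=\{\det(\Lambda^*D_1\Lambda)\det(\Lambda^*D_2\Lambda)\}^{1/2}$$

now gives (1.2), with $\kappa_0$ depending only on $k$.

## APPENDIX B: SOME TECHNICAL LEMMAS

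Standard facts on symmetric groups and Schur polynomials are taken from Fulton and Harris (1991).

**LEMMA B.1.** *Let $\beta=(w^r,1^w)$.*

*(i) There is an integer $c_\beta\ge1$ such that, for every square matrix $A$, the trace of $P_\beta(\Pi A^{\otimes(r+1)}\Pi)^{\otimes w}$ equals $c_\beta s_\beta$ evaluated at the eigenvalues of $A$.*

*(ii) Let $r+w\le k$, and let $X$ be a tensor product of $w$ exterior products of $r+1$ vectors. Suppose that $d$ of these exterior products use only vectors from a list $z_1,\dots,z_k$, with $z_l$ used $n_l$ times in all. If $P_\beta X\ne0$, then $\prod_l\mu_l^{n_l}\le m_r^d\mu_{r+1}\cdots\mu_{r+d}$.*

PROOF. (i) By Schur–Weyl duality, the identity holds with $c_\beta$ the multiplicity of the Schur module $\beta$ in $(\wedge^{r+1})^{\otimes w}$. This is the Kostka number for the conjugate shape $(r+w,r^{w-1})$ and the content $((r+1)^w)$. It is positive because the shape dominates the content.

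(ii) The case $d=0$ is trivial. Otherwise, permute the factors so that $X=X'\otimes X''$, where $X'$ contains the $d$ given exterior products. Some partition $\nu$ of $d(r+1)$ satisfies $P_\beta(P_\nu X'\otimes X'')\ne0$. The branching rule gives $\nu\subset\beta$. Pieri's rule gives $\nu_1\le d$. Young's rule shows that $\nu$ dominates the decreasing rearrangement of $(n_l)$.

It follows that every partial sum $n_1+\dots+n_t$ is at most the corresponding partial sum of $(d^r,1^d)$, and the totals agree. Since $\log\mu_l$ is nonincreasing, summation by parts gives the claim. ∎

**LEMMA B.2.** *Let the variables $\zeta_x$ be independent, each with one of the two laws of Theorem 1.1(b). Let $\mathcal H$ be the real span of $\Re\zeta$, $\Im\zeta$ and $|\zeta|^2-1$. Let $V$ be a real linear combination of products of at most $d_0$ factors $h(\zeta_x)$, $h\in\mathcal H$, in distinct variables. If $\mathrm EV=0$, then $\mathrm P(V\le0)\ge c$, where $c>0$ depends only on $d_0$ and the two laws.*

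PROOF. The space $\mathcal H$ is a finite dimensional subspace of $L^2$, so $\|h\|_2\le C\|h\|_{3/2}$ on it. Ricard and Xu (2016) proved that, for $1<p\le2$,

$$\|X\|_p^2\ge|\mathrm EX|^2+(p-1)\|X-\mathrm EX\|_p^2.$$

Hence there is $\eta\in(0,1)$ such that $\|a+\eta h\|_2\le\|a+h\|_{3/2}$ for all real $a$ and all $h\in\mathcal H$.

Let $V_d$ be the part of $V$ made of products of exactly $d$ factors. Applying the last inequality one variable at a time, with Minkowski's integral inequality, gives $\|\sum_d\eta^dV_d\|_2\le\|V\|_{3/2}$. The $V_d$ are orthogonal, so

$$\eta^{d_0}\|V\|_2\le\|V\|_{3/2}\le\|V\|_1^{1/3}\|V\|_2^{2/3}.$$

Since $\mathrm EV=0$, we also have $\|V\|_1=2\mathrm EV^-\le2\|V\|_2\mathrm P(V<0)^{1/2}$. Thus either $V=0$ almost surely or $\mathrm P(V<0)\ge\eta^{6d_0}/4$. ∎

**LEMMA B.3.** *Let $0<\theta_{a+1}\le\theta_a/M_0$, with $M_0\ge4^{w+1}$, and let $0<s\le s_1=\theta_1\cdots\theta_w$. Then $U_s(x)=\prod_{a\le w}(1+\alpha_ax)$, where $\theta_a/2\le\alpha_a\le2\theta_a$ for $a<w$ and $0<\alpha_w\le2\theta_w$.*

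PROOF. The $\alpha_a$ are the roots of $h(y)+(-1)^ws$, where $h(y)=y\prod_{a<w}(y-\theta_a)$. For $a<w$, the values $h(\theta_a/2)$ and $h(2\theta_a)$ have opposite signs. Their moduli are at least

$$4^{-w}\theta_1\cdots\theta_a\,\theta_a^{w-a}\ge4^{-w}M_0s_1>s.$$

This gives $w-1$ roots. Also $h(0)=0$, while $h(2\theta_w)$ has sign $(-1)^{w-1}$ and modulus at least $2s_1(1-2/M_0)^{w-1}>s$. This gives the last root. ∎

**LEMMA B.4.** *With $H$ as in Section 4.2 and $n=2T/Q$, we have $[\mathrm{tr}H^\ell]\le\sqrt Q(6/b)^\ell$ for $1\le\ell\le\min(N,n)$.*

PROOF. The quantity $[\mathcal R]^2$ is the expectation of $|\mathcal R|^2$ when $Y$ and $\bar Y$ are replaced by independent standard complex Gaussian matrices $Z$ and $Z'$. Let $\tau$ be the cycle $a\mapsto a+1$ on $\{1,\dots,\ell\}$. After the replacement,

$$\mathrm{tr}H^\ell=(NQ)^{-\ell}\sum_{i,j,u}\prod_{a=1}^\ell Z_{i_a,u_a+j_a}Z'_{i_a,u_{\tau a}+j_a}.$$

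By Wick's formula, $(NQ)^{2\ell}[\mathrm{tr}H^\ell]^2$ is the sum, over pairs of permutations $\sigma,\rho$, of the number of solutions of

$$i_a=i'_{\sigma a}=i'_{\rho a},\qquad u_a+j_a=u'_{\sigma a}+j'_{\sigma a},\qquad u_{\tau a}+j_a=u'_{\tau\rho a}+j'_{\rho a}.$$

The last two equations are read modulo $2T$. Let $\#$ denote the number of cycles of a permutation. The row indices can be chosen in $N^{\#(\sigma^{-1}\rho)}$ ways.

The time equations join the variables $u_a,u_a'$ into $e=\#(\tau\rho^{-1}\tau^{-1}\sigma)$ closed loops. Given $j$ and $j'$, each loop has $2T$ solutions if one linear consistency equation holds, and none otherwise. The variable $j_a$ enters the equations of the loops through $u_a$ and $u_{\tau a}$, with opposite signs. Join these two loops by an edge for each $a$. The resulting graph is connected because $\tau$ is a full cycle.

Choose a spanning tree and remove its leaves one at a time. This shows that $e-1$ of the $j_a$ are determined by the remaining lags. The time equations therefore have at most $Q^{2\ell-e+1}(2T)^e$ solutions, and

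$$[\mathrm{tr}H^\ell]^2\le QN^{-2\ell}\sum_{\sigma,\rho}N^{\#(\sigma^{-1}\rho)}n^{\#(\tau\rho^{-1}\tau^{-1}\sigma)}.$$

For a partition $\nu$ of $\ell$, let $\chi^\nu$ be its character, $d_\nu$ its dimension and $(x)_\nu=\prod_{(i,j)\in\nu}(x+j-i)$. We use the identities

$$x^{\#\sigma}=\sum_\nu\frac{d_\nu(x)_\nu}{\ell!}\chi^\nu(\sigma),\qquad\chi^\nu*\chi^{\nu'}=\delta_{\nu\nu'}\frac{\ell!}{d_\nu}\chi^\nu,\qquad\sum_\rho\chi^\nu(\tau\rho^{-1}\tau^{-1}\rho)=\frac{\ell!}{d_\nu}\chi^\nu(\tau)^2.$$

They show that the double sum equals $\sum_\nu(N)_\nu(n)_\nu\chi^\nu(\tau)^2$. Since $\sum_\nu\chi^\nu(\tau)^2=\ell$, this is at most $\ell(4Nn)^\ell$. Hence $[\mathrm{tr}H^\ell]^2\le Q\ell(8/b^2)^\ell\le Q(6/b)^{2\ell}$. ∎

**LEMMA B.5.** *With $m$ and $\delta$ as in Section 4.3 and $T$ large, there is a trigonometric polynomial $\phi$ of degree at most $q/2$ such that $0\le\phi\le1$, $\phi\ge1/2$ for $|\omega|\le\pi/(4m)$, and $\phi\le\delta$ for $|\omega|\ge\pi/m$.*

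PROOF. Let $\ell=\lceil5\log(NT)\rceil$ and consider

$$\Big(\frac{\sin(8m\omega)}{16m\sin(\omega/2)}\Big)^{2\ell}.$$

This is a nonnegative trigonometric polynomial of degree at most $16m\ell\le q/2$. It equals 1 at the origin, so its integral is at least $1/Q$. It is at most $16^{-\ell}$ for $|\omega|\ge\pi/(4m)$. After normalization to integral 1, its mass on that set is at most $Q16^{-\ell}\le\delta$. Take for $\phi$ its convolution with the indicator of $|\omega|\le\pi/(2m)$. ∎

**LEMMA B.6.** *Let $u$ be a unit vector with independent uniform phases as in Section 4.3. Let $v\sim\mathcal{CN}(0,I_n)$ be conditioned on $\|v\|^2\le2n$, and let $Z$ be standard Gaussian, all independent. For $0\le\alpha\le\tilde b/4$, the density $\mathcal L_\alpha$ of*

$$X_\alpha=\sqrt\alpha\,uv^*+(1-\vartheta\alpha/N)^{1/2}Z$$

*relative to the law of $Z$ satisfies $\|\mathcal L_\alpha-1\|_2\le C(\alpha/\tilde b)^2$.*

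PROOF. Put $\alpha_0=\tilde b/4$ and $\eta=\vartheta\alpha_0/N\le1/(4\sqrt{Nn})$. Let $W=\sqrt{\alpha_0}\,uv^*$, and let $W'=\sqrt{\alpha_0}\,u'v'^*$ be an independent copy. Completing the square gives

$$\|\mathcal L_{\alpha_0}\|_2^2=(1-\eta^2)^{-Nn}\,\mathrm E\exp\frac{2\Re\,\mathrm{tr}\,W^*W'-\eta\|W\|_F^2-\eta\|W'\|_F^2}{1-\eta^2}.$$

The prefactor is bounded. Drop the negative terms and use $\mathrm E\exp(2\Re(zu^*u'))\le\exp(|z|^2/N)$. The expectation is then at most $\mathrm E\exp(|v^*v'|^2/(4n))$. Removing the conditioning on $v'$ costs a factor of at most 2. After this, given $v$, the variable $|v^*v'|^2/n$ is exponential with mean at most 2. Hence $\|\mathcal L_{\alpha_0}\|_2\le C$.

The law of $X_{\alpha_0}$ is invariant under multiplication by a phase, and its covariance is the identity by the choice of $\vartheta$. So the Hermite components of $\mathcal L_{\alpha_0}$ of degrees 1, 2 and 3 vanish. With $t=\alpha/\alpha_0$, the matrix $X_\alpha$ has the law of $\sqrt t\,X_{\alpha_0}+\sqrt{1-t}\,Z'$, for an independent standard $Z'$. This operation multiplies the Hermite component of degree $d$ by $t^{d/2}$. Therefore $\|\mathcal L_\alpha-1\|_2\le t^2\|\mathcal L_{\alpha_0}\|_2$. ∎

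## REFERENCES

[1] Bai, Z. D., Wang, C., Xue, Y. and Harding, M. (2015) Order determination of large dimensional dynamic factor model. arXiv:1511.02534.

[2] Baik, J., Ben Arous, G. and Péché, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

[3] Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000) The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Stat.* 82, 540–554.

[4] Fulton, W. and Harris, J. (1991) *Representation Theory: A First Course.* Springer, New York.

[5] Hallin, M. and Liška, R. (2007) Determining the number of factors in the general dynamic factor model. *J. Amer. Statist. Assoc.* 102, 603–617.

[6] Jacod, J. and Podolskij, M. (2013) A test for the rank of the volatility process: the random perturbation approach. *Ann. Statist.* 41, 2391–2427.

[7] Jin, B., Wang, C., Bai, Z. D., Nair, K. K. and Harding, M. (2014) Limiting spectral distribution of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* 24, 1199–1225.

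[8] Kong, W. and Valiant, G. (2017) Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

[9] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

[10] Li, Z., Wang, Q. and Yao, J. (2017) Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45, 257–288.

[11] Onatski, A. (2009) Testing hypotheses about the number of factors in large factor models. *Econometrica* 77, 1447–1479.

[12] Onatski, A., Moreira, M. J. and Hallin, M. (2014) Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42, 225–254.

[13] Politis, D. N. and Romano, J. P. (1995) Bias-corrected nonparametric spectral estimation. *J. Time Series Anal.* 16, 67–103.

[14] Reiß, M. and Winkelmann, L. (2023) Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *Ann. Statist.* 51, 791–815.

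[15] Ricard, É. and Xu, Q. (2016) A noncommutative martingale convexity inequality. *Ann. Probab.* 44, 867–882.

[16] Rosuel, A., Vallet, P., Loubaton, P. and Mestre, X. (2021) On the detection of low-rank signal in the presence of spatially uncorrelated noise: a frequency domain approach. arXiv:2106.12815.

[17] Wang, C., Jin, B., Bai, Z. D., Nair, K. K. and Harding, M. (2015) Strong limit of the extreme eigenvalues of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* 25, 3624–3683.
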